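\documentclass{article}
\usepackage{amsmath,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\tr}{\mathsf{tr}}

\title{A Trace Proof of Optimality for Unbiased Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Barnes, Cameron, and Howard showed that sampling the singular components of a matrix $P\in\mathbb{C}^{n\times m}$ minimizes the expected squared Frobenius error among all unbiased approximations of rank at most $r$. We give a short proof that needs neither the Eckart--Young--Mirsky theorem nor majorization. A fixed rescaling gives every competing approximation expected trace $r$, and expanding one square then gives the sharp lower bound. The same argument covers competitors whose rank is at most $r$ only on average.
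\end{abstract}

\section{Introduction}
Let $P\in\mathbb{C}^{n\times m}$ have nonzero singular values $d_1\geq\ldots\geq d_N$, and consider approximating it by a random matrix that has mean $P$ and rank at most $r$. We take $r$ to be an integer with $1\leq r<N$, since for $r\geq N$ the matrix $P$ itself will do. Barnes, Cameron, and Howard \cite{bch} build such a random matrix $Q$ by keeping exactly $r$ singular components and reweighting them. Component $i$ is kept with probability $p_i=\min(1,d_i/c)$, where the threshold $c$ makes these probabilities sum to $r$. Their theorem says that no other choice has smaller expected distortion: \emph{every random matrix $X\in\mathbb{C}^{n\times m}$ with $\E[X]=P$ and $\rank(X)\leq r$ satisfies}
\begin{equation}\label{eq:main}
\E\|P-X\|_F^2\;\geq\;c^2\sum_{i=1}^N p_i(1-p_i)\;=\;\E\|P-Q\|_F^2\;.
\end{equation}
In this note we prove \eqref{eq:main} directly from the singular value decomposition of $P$, assuming only $\E[\rank(X)]\leq r$ about the rank.

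We know of two earlier proofs of the lower bound. The one in \cite{bch} is a duality argument due to Benzing et al.\ \cite{benzing}, who first solved the problem with a different sampler. It shifts the target by a suitable matrix and applies the Eckart--Young--Mirsky theorem to the shifted target. The other, by Bakong et al.\ \cite{bakong}, combines the convexity of sums of leading singular values with Jensen's inequality and weak majorization. Both rely on a general theorem about singular values.

Our contribution is a rescaling that makes such a theorem unnecessary. Working in the singular bases of $P$, we divide column $i$ of $X$ by $\max(d_i,c)$. These numbers already occur in \cite{benzing,bch}, as the singular values of the shifted target. After dividing by them, all we need to know about the resulting matrix is that its squared distance from the projection onto its range is nonnegative. This is a familiar way to compare trace and rank. Its closest use that we know of is by Liu \cite[Lemma C.3]{liu}, who expands a similar square to study second-moment bounds for repeated multiplication by unbiased low-rank matrices.

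The whole argument can be seen in the example $P=\diag(9,2,1)$ with $r=2$. Here $c=3$, and $Q$ is $\diag(9,3,0)$ or $\diag(9,0,3)$ with probabilities $2/3$ and $1/3$, for an expected distortion of $4$. Divide the columns of any competitor $X$ by $9,3,3$. The result $Y$ has mean $\diag(1,2/3,1/3)$, so its expected trace is $2$, and its rank is at most $2$. As we will see, this forces $\E\|Y\|_F^2\geq 2$. The variances of the entries of $Y$ therefore sum to at least $2-14/9=4/9$, and those of $X$ sum to at least $3^2\cdot 4/9=4$.

Nothing in the sampling procedure is new. Its vector version appears in \cite{fearnhead,sparsification}, and the indices are drawn by Madow's systematic sampling \cite{madow}. Keeping the components independently instead gives the spectral version of \emph{atomo} \cite{atomo}, which controls only the expected rank. It is remarked in \cite{bch} that \cite{atomo} does not establish Frobenius optimality for that method, and the proof below covers it as well.

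\section{The Sampling Procedure and Its Distortion}
We first recall the procedure of \cite{bch} and verify the equality in \eqref{eq:main}. Write
$$P=U\,\diag(d_1,\ldots,d_N)\,V^*=\sum_{i=1}^N d_iu_iv_i^*\;,$$
where $U\in\mathbb{C}^{n\times N}$ and $V\in\mathbb{C}^{m\times N}$ have orthonormal columns $u_i$ and $v_i$. The matrices $u_iv_j^*$ are then orthonormal in the Frobenius inner product.

Let $k\geq0$ be the least integer with $(r-k)d_{k+1}<\sum_{i>k}d_i$. Since $N>r$, the integer $r-1$ passes this test. Hence $k<r$, and we can set $c=\sum_{i>k}d_i/(r-k)$. The test at $k$ says that $d_{k+1}<c$. If $k\geq1$, its failure at $k-1$ says that $(r-k+1)d_k\geq d_k+(r-k)c$, that is, $d_k\geq c$. Thus $p_i=\min(1,d_i/c)$ equals $1$ for the \emph{heavy} indices $i\leq k$ and equals $d_i/c$ for the others, and
\begin{equation}\label{eq:sum}
\sum_{i=1}^N p_i=k+(r-k)=r\;.
\end{equation}

To choose the components, cut $(0,r]$ into consecutive half-open segments of lengths $p_1,\ldots,p_N$. Draw $S$ uniformly from $(0,1]$, and let $Z_i$ count the points of $S+\mathbb{Z}$ in segment $i$. Since $p_i\leq1$, reduction modulo one maps this segment injectively onto an arc of length $p_i$. So $Z_i$ is $1$ with probability $p_i$ and is $0$ otherwise. Also $\sum_iZ_i=r$, because $(0,r]$ contains exactly $r$ points of $S+\mathbb{Z}$. It follows that
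$$Q=\sum_{i=1}^N Z_i\,a_i\,u_iv_i^*\;,\qquad\text{where } a_i=\frac{d_i}{p_i}=\max(d_i,c)\;,$$
has mean $P$ and always has rank $r$. Since $a_i=c$ whenever $p_i<1$, its expected distortion is
\begin{equation}\label{eq:upper}
\E\|P-Q\|_F^2=\sum_{i=1}^N a_i^2\,p_i(1-p_i)=c^2\sum_{i=1}^N p_i(1-p_i)\;.
\end{equation}

These steps are collected in Algorithm \ref{alg}. In \cite{bch} the heavy indices are kept outright, and only the others are given segments. The output is the same, since the $k$ heavy segments are always hit and shift the remaining ones by an integer.

\begin{algorithm}[ht]
\caption{The sampler of Barnes, Cameron, and Howard}
\label{alg}
\begin{algorithmic}[1]
\State decompose $P=\sum_{i=1}^N d_iu_iv_i^*$ with $d_1\geq\ldots\geq d_N>0$
\State find the least $k\geq0$ with $(r-k)d_{k+1}<\sum_{i>k}d_i$, and set $c\leftarrow\sum_{i>k}d_i/(r-k)$
\State $s_i\leftarrow\sum_{j\leq i}\min(1,d_j/c)$ for $i=0,\ldots,N$
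\State draw $S$ uniformly from $(0,1]$, and set $I\leftarrow\{i:(s_{i-1},s_i]\text{ meets }S+\mathbb{Z}\}$
\State {\bf return} $Q=\sum_{i\in I}\max(d_i,c)\,u_iv_i^*$
\end{algorithmic}
\end{algorithm}

\section{Matching Lower Bound by Rescaling}
It remains to prove the inequality in \eqref{eq:main}. Let $X$ be any random matrix with $\E[X]=P$ and $\E[\rank(X)]\leq r$. We may assume that its expected distortion is finite. Put $A=\diag(a_1,\ldots,a_N)$ and define the $N\times N$ matrix
$$Y=U^*XVA^{-1}\;.$$
(For $X=Q$, this is the matrix of indicators $\diag(Z_1,\ldots,Z_N)$.) Then $\rank(Y)\leq\rank(X)$ and $\E[Y]=\diag(p_1,\ldots,p_N)$, so $\E[\tr(Y)]=r$ by \eqref{eq:sum}.

Let $\Pi$ be the orthogonal projection onto the range of $Y$. Since $\Pi^*Y=Y$ and $\|\Pi\|_F^2=\rank(Y)$, every realization satisfies
$$0\leq\|Y-\Pi\|_F^2=\|Y\|_F^2-2\,\mathsf{Re}\,\tr(Y)+\rank(Y)\;.$$
Taking expectations gives $\E\|Y\|_F^2\geq 2r-r=r$.

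Now we undo the rescaling. Because $U$ and $V$ have orthonormal columns and every $a_i$ is at least $c$,
$$\|X-P\|_F\;\geq\;\|U^*(X-P)V\|_F\;=\;\|(Y-\E[Y])A\|_F\;\geq\;c\,\|Y-\E[Y]\|_F\;.$$
Squaring and taking expectations, we obtain
$$\E\|P-X\|_F^2\;\geq\;c^2\Big(\E\|Y\|_F^2-\|\E[Y]\|_F^2\Big)\;\geq\;c^2\Big(r-\sum_{i=1}^Np_i^2\Big)\;=\;c^2\sum_{i=1}^Np_i(1-p_i)\;.$$
This matches \eqref{eq:upper}, which proves \eqref{eq:main} and the optimality of Algorithm \ref{alg}.

Finally, \eqref{eq:upper} depends only on the marginal distributions of the $Z_i$. Every way of drawing $r$ indices with inclusion probabilities $p_i$ is therefore optimal. So is spectral \emph{atomo}, which draws the $Z_i$ independently, among all unbiased approximations of expected rank at most $r$.

\end{document}
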